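# Morse–Smale urn processes by comparison of two sample paths

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\{x_n\}$ be a process in a compact subset of $\mathbb R^m$ satisfying
$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}).$$
Here $F$ is $C^1$, the gains $\gamma_n$ decrease and have exact order $n^{-\mu}$ with $0<\mu\le1$, and the $U_n$ are uniformly bounded martingale differences with uniformly nondegenerate conditional covariances. We give a short proof that convergence to a given linearly unstable equilibrium or cycle has probability zero. The proof applies one exponential supermartingale to two conditionally independent continuations of the process, and uses no invariant manifold. We deduce the theorem of Benaïm and Hirsch (1995): if $F$ is Morse–Smale, the limit set is almost surely a linearly stable periodic orbit, and for urns with a strictly positive urn function every such orbit in the simplex occurs with positive probability.

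## 0. Introduction

Fix a $C^1$ vector field $F$ on $\mathbb R^m$ and a compact set $\Delta\subset\mathbb R^m$. The object of study is a $\Delta$-valued process, adapted to a filtration $\{\mathcal F_n\}_{n\ge0}$, which obeys
$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}).\tag{1}$$
The standing assumptions are:

- (i) The positive numbers $\gamma_n$ decrease to $0$, and $\tau_n=\gamma_1+\dots+\gamma_n\to\infty$.
- (ii) $E(U_{n+1}\mid\mathcal F_n)=0$.
- (iii) $\|U_n\|\le K$ for a constant $K$.

Norms, inner products and the distance $d$ are Euclidean. Multiplying $F$ by a smooth positive function equal to $1$ near $\Delta$ changes neither the process nor the orbits of
$$\frac{dy}{dt}=F(y).\tag{2}$$
We therefore take $F$ bounded, and write $\Phi$ for the flow of (2).

Benaïm and Hirsch (1995), cited below as [BH], determined the limit sets of (1) for Morse–Smale fields. The hard step is to exclude unstable cycles. Following the treatment of equilibria by Pemantle (1990), they measure the distance to the local stable manifold in an adapted metric. They prove first and second order estimates for this nonsmooth function, and then apply an escape lemma of Pemantle (1992). Gains that are not square summable need a second lemma, and equilibria need Pemantle's theorem.

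The later proofs for cycles that we know also start from an invariant manifold. Benaïm (1999, §9) extended the construction to normally hyperbolic sets. Tarrès (2000) and Raimond and Tarrès (2023) improved the probabilistic part; see also Brandière and Duflo (1996) for equilibria. Benaïm and Faure (2012) need only a $C^1$ invariant manifold when $\gamma_n=1/n$ and the noise covariance is a continuous nondegenerate function of the state. Qiu, Ma, Milzarek and Zhang (2026) treat equilibria of $C^1$ fields by a pathwise Lyapunov–Perron construction, under different hypotheses that include a density for the initial point.

Our purpose is to remove both the manifold and the escape lemmas. Suppose the process had a positive chance of remaining near an unstable orbit. After a suitable long history it would then remain there with conditional probability close to $1$, and so would two independent continuations of that history. Their difference starts at exactly zero and, to first order, follows the variational equation plus noise. We evaluate an indefinite quadratic form on this difference. One Taylor expansion gives a supermartingale, which bounds away from $1$ the probability that both continuations remain. The same calculation covers equilibria and cycles, hyperbolic or not, and all gains of order $n^{-\mu}$ with $0<\mu\le1$.

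The ingredients have precedents. Indefinite forms and Lyapunov functions of two points are classical in hyperbolic dynamics (Lewowicz, 1980). Jin *et al.* (2017, 2019) prove escape from saddles by comparing two runs of perturbed gradient descent with specially coupled perturbations. Passing from drift bounds to an exponential supermartingale is standard (Hajek, 1982); for a recent use in escaping a trap in a particular learning model, see Lemma A.5 of arXiv:2612.42525. The final use of Lévy's zero–one law is also standard, as in Benaïm and Faure (2012, Lemma 3.7). Our contribution is the combination made in Proposition 3.1 and Lemma 4.1. The arguments for limit sets and attractors are known, and are included so that no result about stochastic approximation has to be assumed.

*Example 0.1. (Urn processes.)* Let $\Delta^m\subset\mathbb R^{m+1}$ be the simplex of probability vectors, with vertices $e_1,\dots,e_{m+1}$, and let $f:\Delta^m\to\Delta^m$ be a $C^1$ *urn function*. Start with $n_0\ge1$ balls, and let $x_n$ list the proportions of the $m+1$ colors after $n$ additions. Given the past, the color $I_{n+1}$ of the next ball is $i$ with probability $f_i(x_n)$. Then (1) holds with
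$$\gamma_n=\frac1{n_0+n},\qquad F=f-\mathrm{Id}\ \text{ on }\Delta^m,\qquad U_{n+1}=e_{I_{n+1}}-f(x_n).\tag{3}$$
We identify the affine hull of $\Delta^m$ isometrically with $\mathbb R^m$, and extend $F$ to a bounded $C^1$ field there. Tangent vectors are the vectors of $\mathbb R^{m+1}$ with coordinate sum zero.

*Outline of contents.* Limit sets are treated in §1, and the theorems are stated in §2. The quadratic form is constructed in §3. The comparison of two paths and the remaining proofs occupy §4.

## 1. Limit sets and Morse–Smale vector fields

Write $L$ for the set of limit points of $\{x_n\}$. It is a nonempty compact subset of $\Delta$. We begin with the usual comparison of (1) and (2); see Benaïm (1996; 1999, §4).

**LEMMA 1.1.** *For $T,\epsilon>0$, let $\mathcal D_n(T,\epsilon)$ be the event that*
$$\|x_k-\Phi_{\tau_k-\tau_n}(x_n)\|>\epsilon\quad\text{for some }k\text{ with }0\le\tau_k-\tau_n\le T.$$
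*There is $\kappa=\kappa(T,\epsilon)>0$ such that, for all large $n$,*
$$P(\mathcal D_n(T,\epsilon)\mid\mathcal F_n)\le2m\,e^{-\kappa/\gamma_n}.$$

*Proof.* For $k$ in the stated range put $y_k=\Phi_{\tau_k-\tau_n}(x_n)$, and let $M=\max_k\|\sum_{i=n+1}^k\gamma_iU_i\|$. All the points concerned lie in a fixed ball, on which $F$ has a Lipschitz constant $\ell$. We have $y_i-y_{i-1}=\gamma_iF(y_{i-1})+O(\gamma_i^2)$ and $\sum_{i=n+1}^k\gamma_i^2\le T\gamma_n$. Hence
$$\|x_k-y_k\|\le M+O(\gamma_n)+\ell\sum_{i=n+1}^k\gamma_i\|x_{i-1}-y_{i-1}\|.$$
By Gronwall's inequality, $\mathcal D_n(T,\epsilon)$ forces $M\ge\frac12\epsilon e^{-\ell T}$ when $n$ is large.

The maximal Azuma–Hoeffding inequality (Hoeffding, 1963) says that a real martingale starting at $0$, with increments bounded by constants $c_i$, reaches absolute value $s$ with probability at most $2\exp(-s^2/(2\sum c_i^2))$. Apply it to each coordinate, with $s=\epsilon e^{-\ell T}/(2\sqrt m)$ and $\sum c_i^2\le K^2T\gamma_n$. ∎

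These bounds are summable in $n$ provided that
$$\sum_n\gamma_n^\beta<\infty\quad\text{for some }\beta>1.\tag{4}$$

**COROLLARY 1.2.** *Under (4), almost every path has the following property: for all sequences of indices $n_j,k_j\to\infty$,*
$$x_{n_j}\to p\ \text{ and }\ \tau_{k_j}-\tau_{n_j}\to t\in\mathbb R\quad\Longrightarrow\quad x_{k_j}\to\Phi_t(p).\tag{5}$$
*In particular, $L$ is almost surely invariant.*

*Proof.* Apply the Borel–Cantelli lemma with $T$ and $1/\epsilon$ running through the positive integers. Almost surely, for every $T$, the difference $x_k-\Phi_{\tau_k-\tau_n}(x_n)$ tends to zero as $n\to\infty$, uniformly for $0\le\tau_k-\tau_n\le T$. Applying $\Phi_{\tau_n-\tau_k}$ to both points gives the same conclusion with $k$ and $n$ exchanged. This proves (5).

By (i), for any $n_j\to\infty$ and $t\in\mathbb R$ there are $k_j\to\infty$ with $\tau_{k_j}-\tau_{n_j}\to t$. Hence $\Phi_t(L)\subset L$ for all $t\in\mathbb R$. ∎

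A *periodic orbit* is an equilibrium or a *cycle*, that is, a nonconstant closed orbit. As in [BH], $F$ is *Morse–Smale* when:

- its periodic orbits are hyperbolic, with transverse stable and unstable manifolds;
- each nonempty alpha or omega limit set is a periodic orbit;
- it has a global attractor.

Write $\Gamma\to\Gamma'$ if some nonperiodic point has alpha limit set $\Gamma$ and omega limit set $\Gamma'$. We use two classical deterministic facts, on which [BH] also relies (Smale, 1967; Palis, 1969): *a Morse–Smale field has finitely many periodic orbits, and they form no closed chain $\Gamma_1\to\dots\to\Gamma_k\to\Gamma_1$ with $k\ge1$.*

**PROPOSITION 1.3.** *If $F$ is Morse–Smale and (4) holds, then $L$ is almost surely a single periodic orbit.*

*Proof.* We use the Butler–McGehee argument (see Butler and Waltman, 1986). Fix a path satisfying (5), and suppose that $L$ is not a periodic orbit. Being compact and invariant, $L$ contains an omega limit set, hence a periodic orbit.

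Let $\Gamma$ be any periodic orbit in $L$. Choose a closed $\rho$-neighborhood $\mathcal N$ of $\Gamma$ which meets no other periodic orbit and does not contain $L$. Take $n_j\to\infty$ with $x_{n_j}\to p\in\Gamma$, and let $k_j$ be the first index after $n_j$ with $x_{k_j}\notin\mathcal N$. Along a subsequence, $x_{k_j}\to q\in L\setminus\Gamma$.

We have $\tau_{k_j}-\tau_{n_j}\to\infty$, since otherwise (5) would put $q$ on $\Gamma$. So for each $t<0$ there are indices $i_j$ with $\tau_{i_j}-\tau_{k_j}\to t$ and, eventually, $n_j<i_j<k_j$. By (5), $\Phi_t(q)\in\mathcal N$. The alpha limit set of $q$ is thus a periodic orbit in $\mathcal N$, and must be $\Gamma$. Its omega limit set is a periodic orbit $\Gamma'\subset L$.

Thus every periodic orbit $\Gamma\subset L$ has a successor $\Gamma\to\Gamma'$ in $L$. Finiteness produces a closed chain, a contradiction. ∎

## 2. Main results

An equilibrium $p$ is *linearly unstable* if $DF(p)$ has an eigenvalue with positive real part. A cycle through $p$ of period $T$ is *linearly unstable* if $D\Phi_T(p)$ has an eigenvalue of modulus greater than $1$. A hyperbolic periodic orbit which is not linearly unstable is *linearly stable*.

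An *attractor* is a nonempty compact invariant set $\Lambda$ such that $d(\Phi_t(y),\Lambda)\to0$ as $t\to\infty$, uniformly for $y$ in some neighborhood of $\Lambda$. Linearly stable periodic orbits are attractors (Hartman, 1964).

**THEOREM 2.1.** *Let $\Gamma$ be a linearly unstable equilibrium or cycle of the $C^1$ field $F$. Assume that there are positive constants $A,B,b$ and $\mu\in(0,1]$ such that:*

(i) $An^{-\mu}\le\gamma_n\le Bn^{-\mu}$ *for all $n\ge1$.*

(ii) $E(\langle U_{n+1},\Theta\rangle^2\mid\mathcal F_n)\ge b^2$ *for all $n$ and all unit vectors $\Theta$.*

*Then, for some $\delta>0$,*
$$P\big(d(x_n,\Gamma)\le\delta\text{ for all large }n\big)=0.$$
*In particular, $P(L=\Gamma)=0$.*

The noise hypothesis in [BH] is $E(\langle U_{n+1},\Theta\rangle^+\mid\mathcal F_n)\ge b$, which implies (ii) by Jensen's inequality. So Theorem 2.1 contains both Theorem 2.1 of [BH] and Pemantle's theorem as quoted there. Those statements assume in addition that $F$ is $C^2$ and $\Gamma$ is hyperbolic.

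For a Morse–Smale field, list the periodic orbits contained in $\Delta$ as $\Gamma_1,\dots,\Gamma_l$, and put $\mathbf p(\Gamma_i)=P(L=\Gamma_i)$. Proposition 1.3 and Theorem 2.1 immediately give Corollary 2.2 of [BH]:

**COROLLARY 2.2.** *Assume that $F$ is a $C^1$ Morse–Smale field and that (4) holds. Then:*

(a) $\sum_i\mathbf p(\Gamma_i)=1$.

(b) *Under hypotheses (i) and (ii) of Theorem 2.1, $\mathbf p(\Gamma_i)=0$ unless $\Gamma_i$ is linearly stable.*

Note that hypothesis (i) of Theorem 2.1 implies (4).

*Urn processes.* The next two statements concern process (3), with any initial composition. They contain Theorems 2.5 and 2.7 of [BH].

**THEOREM 2.3.** *Assume:*

(i) *$f$ is $C^1$ and $f(\Delta^m)\subset\operatorname{Int}(\Delta^m)$.*

(ii) *$\Lambda\subset\Delta^m$ is an attractor of $F$.*

*Then $P(L\subset\Lambda)>0$.*

**THEOREM 2.4.** *Assume:*

(i) *$f$ is $C^1$ and $f(\Delta^m)\subset\operatorname{Int}(\Delta^m)$.*

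(ii) *$f-\mathrm{Id}$ extends to a Morse–Smale field $F$ on $\mathbb R^m$.*

*Then:*

(a) $\sum_i\mathbf p(\Gamma_i)=1$.

(b) *$\mathbf p(\Gamma_i)>0$ if and only if $\Gamma_i$ is linearly stable.*

*Remark 2.5.* The description of generic three-color urns in [BH, Corollary 2.10] is deduced from this last statement and Peixoto's density theorem. That deduction is unchanged, and we do not repeat it.

## 3. Linear dynamics of unstable periodic orbits

Let $x\mapsto Q_x$ be a $C^1$ family of quadratic forms on $\mathbb R^m$. We write $Q_x(\cdot,\cdot)$ for the associated symmetric bilinear form, and $\partial_hQ_x$ for the derivative with respect to $x$ in the direction $h$. Put
$$\dot Q_x(z)=\partial_{F(x)}Q_x(z)+2Q_x(z,DF(x)z).$$
This is the derivative of $Q_{\Phi_t(x)}(D\Phi_t(x)z)$ at $t=0$.

**PROPOSITION 3.1.** *Let $\Gamma$ be a linearly unstable periodic orbit, and let $b,K>0$. There are a $C^1$ family $Q$ and positive constants $\lambda,c,\delta_0$ with the following properties.*

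(i) *If $d(x,\Gamma)\le\delta_0$, then $\dot Q_x(z)\ge\lambda Q_x(z)+c\|z\|^2$ for all $z$.*

(ii) *If $d(x,\Gamma)\le\delta_0$, then $EQ_x(\xi)\ge c$ for every random vector $\xi$ such that $\|\xi\|\le2K$ and $E\langle\xi,\Theta\rangle^2\ge b^2$ for all unit $\Theta$.*

(iii) *For every sufficiently small $r>0$ there is $\delta\in(0,\delta_0]$ such that $Q_x(x'-x)\le-\delta$ whenever $x$ and $x'$ are within $\delta$ of $\Gamma$ and $r\le\|x'-x\|\le2r$.*

*Proof.* Let $p(t)$ be a solution of (2) tracing $\Gamma$. Floquet's theorem (Hartman, 1964, Chapter IV) gives a $C^1$ map $H:\Gamma\to GL_m(\mathbb C)$ and a constant matrix $R$ such that the substitution $w=H(p(t))z$ turns the variational equation
$$\frac{dz}{dt}=DF(p(t))z\qquad\text{into}\qquad\frac{dw}{dt}=Rw.$$
For an equilibrium, simply take $H=\mathrm{Id}$ and $R=DF(p(0))$. For a cycle of period $T$, the matrix $e^{TR}$ is conjugate to $D\Phi_T(p(0))$. In both cases $R$ has an eigenvalue with positive real part. Let $2\lambda$ be the smallest positive real part of an eigenvalue.

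After a constant change of basis, absorbed into $H$, we may take $R$ in Jordan form with arbitrarily small off-diagonal entries. Write $w=(u,v)$, where $u$ collects the coordinates belonging to eigenvalues with positive real part. Then along solutions
$$\frac d{dt}\|u\|^2\ge2\lambda\|u\|^2,\qquad\frac d{dt}\|v\|^2\le\frac\lambda2\|v\|^2.\tag{6}$$
Split $H(p)z=(H_+(p)z,H_-(p)z)$ accordingly, and for $p\in\Gamma$ define
$$Q_p(z)=\|H_+(p)z\|^2-\epsilon\|H_-(p)z\|^2.$$

To choose $\epsilon>0$, take $\xi$ as in (ii) and apply its second moment bound to the real and imaginary parts of the rows of $H_+(p)$. In Hilbert–Schmidt norms,
$$EQ_p(\xi)\ge b^2\|H_+(p)\|^2-4\epsilon K^2\|H_-(p)\|^2.$$
Since $H_+$ never vanishes on the compact set $\Gamma$, we can fix $\epsilon$ so that the right side has a positive minimum. As $\Gamma$ is a compact $C^1$ submanifold, the coefficients of $Q$ extend to $C^1$ functions on $\mathbb R^m$, by local charts and a partition of unity.

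For $p\in\Gamma$ and $(u,v)=H(p)z$, the inequalities (6) give
$$\dot Q_p(z)-\lambda Q_p(z)\ge\lambda\|u\|^2+\tfrac12\epsilon\lambda\|v\|^2,$$
which is positive definite in $z$. Thus (i) and (ii) hold on $\Gamma$ for some $c>0$. By continuity they hold near $\Gamma$ with a smaller $c$.

For (iii), we first claim that for small $r$,
$$Q_p(p'-p)<0\quad\text{whenever }p,p'\in\Gamma\text{ and }0<\|p'-p\|\le2r.\tag{7}$$
This is vacuous for an equilibrium. For a cycle, $F(p(t))$ is a nonzero bounded solution of the variational equation. Its $u$-component vanishes by (6), so $Q_p(F(p))<0$ on $\Gamma$. The directions of short chords of $\Gamma$ are uniformly close to its tangent lines, and (7) follows.

If (iii) failed for such an $r$, letting $\delta\to0$ and passing to a subsequence would give $p,p'\in\Gamma$ with $r\le\|p'-p\|\le2r$ and $Q_p(p'-p)\ge0$. This contradicts (7). ∎

## 4. Proofs of the main results

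*Proof of Theorem 2.1.* By (1), $U_{n+1}$ is a function of $x_n$ and $x_{n+1}$. The assumptions on it are preserved by conditioning on a smaller $\sigma$-field. We may therefore work on path space, with $\mathcal F_n=\sigma(x_0,\dots,x_n)$. For $\delta>0$ put
$$\mathcal A_N=\{d(x_n,\Gamma)\le\delta\text{ for all }n\ge N\}.$$

**LEMMA 4.1.** *Under the hypotheses of Theorem 2.1, there are $\delta>0$ and $q<1$ such that, for all large $N$, $P(\mathcal A_N\mid\mathcal F_N)\le q$ almost surely.*

*Proof.* Let $\nu$ be a regular conditional law of the path given $\mathcal F_N$. For almost every history, $x_N$ is constant under $\nu$, and the assumptions on $U_{n+1}$ hold under $\nu$ for all $n\ge N$. Fix such a history. Take two independent paths $\{x_n\}$ and $\{x_n'\}$ with law $\nu$, and write $E_n$ for conditional expectation given both paths up to time $n$.

With $Q,\lambda,c,\delta_0$ from Proposition 3.1, set
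$$z_n=x_n'-x_n,\qquad V_n=Q_{x_n}(z_n).$$
Then $z_N=0$ and $V_N=0$. All constants below, and the meaning of "large $N$", depend only on $F,\Gamma,K,b,A,B,\mu$.

*Step 1. The increment of $V_n$.* Let $n\ge N$, and abbreviate
$$\gamma=\gamma_{n+1},\quad x=x_n,\quad z=z_n,\quad U=U_{n+1},\quad\xi=U_{n+1}'-U_{n+1}.$$
Given the two pasts, $U_{n+1}$ and $U_{n+1}'$ are independent and centered. Hence $E_n\xi=0$, $\|\xi\|\le2K$, and $E_n\langle\xi,\Theta\rangle^2\ge2b^2$ for unit $\Theta$.

Suppose that $d(x,\Gamma)\le\delta_0$. Since $F$ and $Q$ are $C^1$,
$$h:=z_{n+1}-z=\gamma\big(DF(x)z+\xi+o(\|z\|)\big),\qquad Q_{x_{n+1}}=Q_x+\gamma\,\partial_{F(x)+U}Q_x+o(\gamma).$$
Here and below $o(\cdot)$ refers to $(\gamma,z)\to0$, uniformly in $x,U,\xi$. Substitute these expansions in the identity
$$V_{n+1}-V_n=(Q_{x_{n+1}}-Q_x)(z)+2Q_{x_{n+1}}(z,h)+Q_{x_{n+1}}(h).$$
The error terms are $o(\gamma\|z\|^2)$ and $O(\gamma^2\|z\|+\gamma^3)$, so
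$$V_{n+1}-V_n=\gamma\dot Q_x(z)+\gamma^2Q_x(\xi)+\gamma\big[\partial_UQ_x(z)+2Q_x(z,\xi)\big]+o(\gamma\|z\|^2+\gamma^2).\tag{8}$$

Fix $r\in(0,1]$ so small that Proposition 3.1(iii) applies, and that the remainder in (8) has modulus at most $\frac c2(\gamma\|z\|^2+\gamma^2)$ when $\|z\|\le r$ and $N$ is large. Take $\delta$ from Proposition 3.1(iii), and let
$$\sigma=\inf\{n\ge N:\ d(x_n,\Gamma)>\delta\ \text{ or }\ \|z_n\|>r\}.$$
The bracket in (8) has conditional mean zero. So on $\{n<\sigma\}$, parts (i) and (ii) of Proposition 3.1 give
$$E_nV_{n+1}-(1+\lambda\gamma)V_n\ge\tfrac c2(\gamma\|z\|^2+\gamma^2).\tag{9}$$

We spend part of the term $\gamma^2$ to obtain a positive initial value. Put
$$W_n=V_n+an^{-\mu},\qquad X_{n+1}=W_{n+1}-(1+\lambda\gamma)W_n.$$
Since $\mu\le1$ and $n^{-\mu}\le2\gamma/A$,
$$0\le(1+\lambda\gamma)n^{-\mu}-(n+1)^{-\mu}\le\lambda\gamma n^{-\mu}+n^{-2\mu}=O(\gamma^2).$$
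We can therefore fix $a>0$ so small that, on $\{n<\sigma\}$, (9) and (8) yield
$$E_nX_{n+1}\ge\tfrac c4(\gamma\|z\|^2+\gamma^2),\qquad X_{n+1}=O(\gamma\|z\|+\gamma^2).$$
Squaring the second estimate and comparing it with the first, we find a constant $C$ such that, on $\{n<\sigma\}$,
$$|X_{n+1}|\le C\gamma_{n+1},\qquad E_nX_{n+1}^2\le C\gamma_{n+1}E_nX_{n+1}.\tag{10}$$

*Step 2. A supermartingale.* Define deterministic weights by
$$\theta_N=\frac{N^\mu}{BC},\qquad\theta_{n+1}=\frac{\theta_n}{1+\lambda\gamma_{n+1}}.$$
They decrease to zero, because $\sum\gamma_n=\infty$. Moreover
$$C\gamma_{n+1}\theta_{n+1}\le1,\qquad\theta_{n+1}W_{n+1}-\theta_nW_n=\theta_{n+1}X_{n+1}.$$
Use (10) and the inequality $e^{-y}\le1-y+y^2$, valid for $|y|\le1$. On $\{n<\sigma\}$ we get
$$E_ne^{-\theta_{n+1}X_{n+1}}\le1-\theta_{n+1}(1-C\gamma_{n+1}\theta_{n+1})E_nX_{n+1}\le1.$$
Hence
$$Z_n=\exp(-\theta_{n\wedge\sigma}W_{n\wedge\sigma}),\qquad n\ge N,$$
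is a positive supermartingale. Its initial value $Z_N=e^{-a/(BC)}$ is less than $1$ and does not depend on $N$.

*Step 3. The final value.* Suppose that both paths belong to $\mathcal A_N$. This event has probability $\nu(\mathcal A_N)^2$.

If $\sigma=\infty$, then $W_n$ is bounded and $\theta_n\to0$, so $Z_n\to1$.

If $\sigma<\infty$, then $\|z_\sigma\|>r$. Since $z_N=0$ and the steps of $z_n$ are $O(N^{-\mu})$, we also have $\|z_\sigma\|\le2r$ for large $N$. Proposition 3.1(iii) then gives $W_\sigma\le-\delta+aN^{-\mu}\le0$ for large $N$, so $Z_\sigma\ge1$.

In both cases $\liminf Z_n\ge1$. By Fatou's lemma,
$$\nu(\mathcal A_N)^2\le E\big(\liminf_nZ_n\big)\le e^{-a/(BC)}.$$
The lemma follows with $q=e^{-a/(2BC)}$. ∎

To finish the proof of Theorem 2.1, fix $k$. For large $N\ge k$ we have $\mathcal A_k\subset\mathcal A_N$, and so $P(\mathcal A_k\mid\mathcal F_N)\le q<1$. By Lévy's zero–one law, the left side converges almost surely to $\mathbf 1_{\mathcal A_k}$ as $N\to\infty$. Hence $P(\mathcal A_k)=0$ for every $k$. Finally, $L=\Gamma$ implies $d(x_n,\Gamma)\to0$, because $\Delta$ is compact. ∎

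*Proof of Theorem 2.3.* We follow the trapping argument of Benaïm (1999, Theorem 7.3). Choose a closed $\rho$-neighborhood $\mathcal N$ of $\Lambda$ which is uniformly attracted to $\Lambda$. Choose $T>0$ such that $d(\Phi_t(y),\Lambda)\le\rho/2$ for all $y\in\mathcal N$ and $t\ge T$.

Every finite sequence of colors has positive probability. So $x_N$ takes with positive probability each value $(n_0x_0+k)/(n_0+N)$, where $k$ is a vector of nonnegative integers with sum $N$. Every point of $\Delta^m$ is within $O(1/N)$ of such a value. Thus $P(x_N\in\mathcal N)>0$ for all large $N$. By Lemma 1.1, for large $N$ we also have
$$P\Big(\bigcup_{n\ge N}\mathcal D_n(T+1,\rho/2)\ \Big|\ \mathcal F_N\Big)\le\frac12.$$
With positive probability, then, $x_N\in\mathcal N$, none of these events occurs, and (5) holds. Fix such a path.

Choose $N=k_0<k_1<\cdots$ with $T\le\tau_{k_{j+1}}-\tau_{k_j}\le T+1$. If $x_{k_j}\in\mathcal N$, then $d(x_{k_{j+1}},\Lambda)\le\rho/2+\rho/2$. So every $x_{k_j}$ lies in $\mathcal N$, and (5) gives $L\subset\bigcup_{0\le s\le T+1}\Phi_s(\mathcal N)$. By invariance,
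$$L=\Phi_t(L)\subset\bigcup_{s\ge t}\Phi_s(\mathcal N)\quad\text{for every }t\ge0.$$
Letting $t\to\infty$ shows that $L\subset\Lambda$. ∎

*Proof of Theorem 2.4.* The gains in (3) satisfy hypothesis (i) of Theorem 2.1 with $\mu=1$. To check (ii), put $b^2=\min_i\min_{\Delta^m}f_i>0$. Let $\Theta$ be a unit vector with $\sum_i\Theta_i=0$, and set $\bar\Theta=\langle f(x_n),\Theta\rangle$. Then
$$E(\langle U_{n+1},\Theta\rangle^2\mid\mathcal F_n)=\sum_if_i(x_n)(\Theta_i-\bar\Theta)^2\ge b^2\big(1+(m+1)\bar\Theta^2\big)\ge b^2.$$
Corollary 2.2 now gives (a) and the "only if" part of (b).

Conversely, a linearly stable $\Gamma_i$ is an attractor, so $P(L\subset\Gamma_i)>0$ by Theorem 2.3. Since $L$ is nonempty and almost surely invariant, $L\subset\Gamma_i$ almost surely forces $L=\Gamma_i$. ∎
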